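# Bagging Estimators Subject to Convex Constraints: Stochastic Dominance and Finite Sample Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint such as monotonicity is bagged by imposing it on every resample and averaging. This paper compares the result with the unconstrained estimator, for an arbitrary closed convex constraint that contains the true parameter. Consider a sample mean, and resampling that preserves the total weight and counts no observation more than twice. For i.i.d. normal data with covariance proportional to the identity, the bagged estimator has the smaller squared error in the increasing convex order, the upper tail form of second order stochastic dominance. This holds in every dimension and at every sample size, and one half is the smallest sampling fraction with this property. For i.i.d. data from any distribution with finite variance, the same schemes never raise the mean squared error. Efron's bootstrap can raise it, by at most the sharp factor $(3+\sinh 1)/4$. For one sign restriction the dominance is of first order in the normal limit. We derive consequences for linear and kernel regressions.

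*Key Words:* Bagging, Convex constraints, Half-sampling, Stochastic dominance, Stein's method.

*JEL Classification:* C13; C14; C15; C53.

## 1 Introduction

Economic theory often restricts the sign or the shape of a regression, and using such restrictions can improve forecasts (Campbell and Thompson, 2008). The usual way to impose one is to project an unconstrained estimate onto the admissible set. Gordon and Hall (2009) and Hillebrand et al (2009) smooth this hard constraint by bagging (Breiman, 1996; Bühlmann and Yu, 2002). Lee, Tu and Ullah (2014, henceforth LTU) carry the method to nonparametric and semiparametric regressions. They derive its local limit distribution for one scalar inequality. From empirical stochastic dominance plots they conclude that the constraint makes large errors less likely.

For the hard constraint such a conclusion is easy to justify, since projection onto a convex set containing the truth never increases the distance to the truth. Bagging loses this property. Under a positivity constraint it pushes the estimate upward even when the estimate is already too large, and with many constraints these biases accumulate. Jensen's inequality only bounds the mean squared error (MSE) by about twice that of the unconstrained estimator. It is thus unclear whether bagging a correct constraint is even as good as ignoring it.

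The closest precedent that we know is Hartigan's (2004) theorem that the posterior mean under a uniform prior on a convex set dominates the usual estimator of a normal mean. It concerns a different estimator and quadratic loss. Kelly (1989) proves coordinatewise stochastic dominance for isotonic regression of independent normal variables, without bagging. Banerjee et al (2019) show that averaging isotonic estimators over many subsamples improves pointwise risk and worsens maximal risk. Buja and Stuetzle (2006) and Friedman and Hall (2007) find that half-sampling and the bootstrap act alike on smooth statistics. The normal limit of the bagged estimator is also the mean of a projected posterior under a flat prior (Lin and Dunson, 2014). For projected posteriors Astfalck et al (2026) bound the posterior expected loss, which is different from the sampling distribution studied here.

We obtain five groups of results, for constraints that are correctly specified.

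First, we prove upper tail second order stochastic dominance for every closed convex constraint on a normal mean, in finite samples. The norm must match the covariance, and the resampling weights must be at most two and sum to the sample size. Counterexamples show that the conditions on the norm and on the size of the weights cannot be dropped.

Second, for one sign restriction we prove first order dominance in the normal limit. With two restrictions this fails, and so does the lower tail criterion that LTU use.

Third, for independent data with finite variance we bound the MSE by an explicit function of the weight distribution, and we show that the bound is sharp for the standard schemes. Half-sampling never does harm, while the bootstrap can cost about 4.38 percent and no more.

Fourth, we apply these results to the normal linear model with unknown variance, to asymptotically normal estimators with a consistent bootstrap, and to kernel regression with independent errors.

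Fifth, for polyhedral constraints in the normal limit, we determine when a small amount of bagging improves on the hard constraint.

Section 2 defines the estimators and the criteria. Section 3 treats stochastic dominance, Section 4 the MSE, and Section 5 regressions. Section 6 makes the comparison with the hard constraint, and Section 7 lists what remains open. Proofs are in the Appendix.

## 2 Estimation with Constraints

### 2.1 Bagging with Resampling Weights

Let $C$ be a closed convex subset of a separable real Hilbert space $H$, and let $\Pi_C$ be the projection onto $C$. Examples are sign restrictions on coefficients, and monotonicity or concavity of a function of any number of regressors. An unconstrained estimator of $\theta$, its resampled version, and the bagged constrained estimator are

$$
\tilde\theta=\mu+\sum_{i=1}^n\xi_i,\qquad 
\tilde\theta^*=\mu+\sum_{i=1}^nW_i\xi_i,\qquad 
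\hat\theta=E^*\Pi_C(\tilde\theta^*). \tag{1}
$$

The $\xi_i$ are independent with mean zero, and $V=\sum_iE\|\xi_i\|^2<\infty$. The weights are independent of the data, nonnegative and identically distributed, with mean one and finite variance. They may depend on each other. The symbol $E^*$ denotes expectation over the weights.

The leading case is the *sample mean*. Here $X_1,\dots,X_n$ are i.i.d. with mean $\theta=\mu$, $\xi_i=(X_i-\theta)/n$, and $\sum_iW_i=n$. Then $\tilde\theta^*=n^{-1}\sum_iW_iX_i$.

Three schemes will recur. *Efron's bootstrap* uses multinomial counts. *Subagging* draws a fraction $p$ of the sample without replacement, so $W_i\in\{0,1/p\}$. *Paired halves* means that $W\in\{0,2\}^n$ and that $W$ and $2-W$ have the same law. This covers half-sampling and independent weights $1\pm1$. It also covers any finite list of splits in which both halves are used, as in Shah and Samworth (2013).

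In large samples one is led to the *normal limit*

$$
M_\tau(z)=E\,\Pi_K(z+\sqrt\tau Z^*),\qquad Z^*\sim N(0,\Sigma), \tag{2}
$$

evaluated at an independent $Z\sim N(0,\Sigma)$. Here $K\ni0$ is the centered and rescaled constraint. The bootstrap has $\tau=1$, subagging has $\tau=1/p-1$, and the hard constraint has $\tau=0$. Covariance matrices are positive definite throughout.

### 2.2 Evaluation Criteria

For nonnegative losses $L$ and $L'$, write

$$
L\preceq_1L' \ \text{ if }\ P(L>t)\le P(L'>t),\qquad 
L\preceq_2L' \ \text{ if }\ E(L-t)_+\le E(L'-t)_+,
$$

in each case for all $t>0$. The first relation is first order dominance. The second is the increasing convex order, which holds if and only if $E\phi(L)\le E\phi(L')$ for all nondecreasing convex $\phi$ (Shaked and Shanthikumar, 2007, Chapter 4).

LTU integrate the distribution functions from below. Their criterion is

$$
\int_0^t\{P(L\le x)-P(L'\le x)\}\,dx\ge0\quad\text{for all }t>0. \tag{3}
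$$

Both (3) and $\preceq_2$ follow from $\preceq_1$, and both order the means. However, (3) compares $E\min(L,t)$ with $E\min(L',t)$. It is $\preceq_2$ that controls large errors and convex losses.

## 3 Sampling Properties: Stochastic Dominance

### 3.1 General Convex Constraints

**Theorem 1.** Consider the sample mean of i.i.d. $N(\theta,\Sigma)$ observations in $\mathbb R^d$, with $\theta\in C$ and $0\le W_i\le2$. Let $T=n\|\hat\theta-\theta\|^2$. Let $\kappa$ be the largest eigenvalue of $\Sigma$, and let $G\sim\kappa\chi^2_\nu$ with $\nu=\operatorname{tr}\Sigma/\kappa$ and density $f$. Then the following hold.

1. $T\preceq_2G$. In particular, if $\Sigma=\sigma^2I$, then
$$
\|\hat\theta-\theta\|^2\preceq_2\|\tilde\theta-\theta\|^2. \tag{4}
$$
2. For $t>\operatorname{tr}\Sigma$,
$$
P(T>t)\le\frac{2\kappa\,t f(t)}{(t-\operatorname{tr}\Sigma)\,P(G\le t)},
$$
and the right side is $(1+o(1))P(G>t)$ as $t\to\infty$.
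3. In the normal limit, $\|M_\tau(Z)\|^2\preceq_2G$ for every closed convex $K\ni0$ and every $0\le\tau\le1$.

**Remark 1(a).** The bounds do not depend on $C$, on the position of $\theta$ in $C$, or on $n$, and the estimator does not use $\sigma$. If $\Sigma$ is known up to scale, (4) holds when projection and loss both use the Mahalanobis norm. The theorem covers a finite number of splits into equal halves, even a single one, so there is no simulation error to add.

**Remark 1(b).** The proof combines Gaussian integration by parts (Stein, 1981) with the Stein equation of the gamma law (Luk, 1994). See Daly et al (2012) for other links between Stein's method and stochastic orders. The step specific to bagging is the choice of the vector fields (7). The condition $W_i\le2$ is what bounds their divergence. □

The next theorem marks the limits of Theorem 1.

**Theorem 2.** In each of the following cases there is a closed convex cone for which the stated failure occurs at $\theta=0$.

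1. For subagging with any $n$ and any $p<1/2$, and $\Sigma=I$ in a sufficiently high dimension, $E\|\hat\theta\|^2>E\|\tilde\theta\|^2$.
2. For subagging with $n=2$ and $p=1/2$, and a suitable diagonal $\Sigma$, (4) fails.
3. For $d=2$ and $\Sigma=I$, criterion (3) fails with $L=\|M_1(Z)\|^2$ and $L'=\|Z\|^2$. Hence $\preceq_1$ fails as well.

### 3.2 A Scalar Constraint

Stronger conclusions hold in dimension one.

**Theorem 3.** Let $H=\mathbb R$.

1. Suppose that $\theta=\mu\in C$, each $\xi_i$ is symmetric about zero, and the weights are paired halves. Then $|\hat\theta-\theta|\preceq_2|\tilde\theta-\theta|$. Thus $\hat\theta$ is at least as good under every symmetric convex loss.
2. Let $\Sigma=1$ and $K=[-b,\infty)$ with $b\ge0$. If $0<\tau\le1$, then $|M_\tau(Z)|\preceq_1|Z|$. If $\tau>1$, this fails at $b=0$.

**Remark 2.** With $\tau=1$, $M_\tau(Z)$ is the limit in Theorem 3 of LTU, and $b$ is their drift parameter. Part 2 therefore establishes their criterion (3), against the unconstrained estimator, for every $b\ge0$. It also passes to forecast errors $U+aM_\tau(Z)$, where $a$ is a constant and $U$ is independent of $Z$, symmetric and unimodal. The reason is that $P(|U+ae|>t)$ is nondecreasing in $|e|$. □

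## 4 Sampling Properties: Mean Squared Error

We now drop normality and symmetry. For a weight $W$ with distribution $F$, define $\lambda\in(0,2]$ and $\Lambda$ by

$$
E\max(W,\lambda)=2,\qquad \Lambda=\Lambda(F)=\tfrac14E\max(W,\lambda)^2 . \tag{5}
$$

By Lemma 4, $\Lambda\ge1$, with equality if and only if $W\le2$ almost surely.

For the sample mean, let $\mathcal R_n$ be the supremum of $E\|\hat\theta-\theta\|^2/E\|\tilde\theta-\theta\|^2$. The supremum is over all finite dimensions, all closed convex $C$, and all distributions with mean in $C$ and finite positive variance.

**Theorem 4.**

1. In model (1), for every $\theta\in H$ and with bias $B=\mu-\theta$,
$$
\big(E\|\hat\theta-\theta\|^2\big)^{1/2}\le\big(\|B\|^2+\Lambda V\big)^{1/2}+\operatorname{dist}(\theta-B,C). \tag{6}
$$
In particular, if $B=0$ and $\theta\in C$, then $E\|\hat\theta-\theta\|^2\le\Lambda\,E\|\tilde\theta-\theta\|^2$.
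2. If $W$ is a uniformly random permutation of a fixed vector, then $\mathcal R_n=\Lambda$.
3. Suppose that the weights are exchangeable, their empirical distribution converges weakly in probability to $F$, and $EW_1^2\to\int x^2dF<\infty$. Then $\mathcal R_n\to\Lambda(F)$.
4. For subagging, $\mathcal R_n=1$ if $p\ge1/2$, and $\mathcal R_n=1/\{4p(1-p)\}$ if $p<1/2$. For Efron's bootstrap,
$$
\sup_n\mathcal R_n=\lim_n\mathcal R_n=\frac{3+\sinh1}{4}\approx1.0438 .
$$

**Remark 3(a).** Half-sampling and the bootstrap have the same normal limit but different worst cases. The guarantee depends on whether the weights can exceed two, which their variance does not reveal. For example, averaging the constrained estimates from two equal batches never raises the MSE above that of the sample mean. With three batches it can rise by the factor $9/8$.

**Remark 3(b).** For subagging, $p\ge1/2$ is necessary even with one sign restriction. Take $C=[0,\infty)$ and $X_i=\text{Bernoulli}(\epsilon)-\epsilon$ with $\epsilon<1/(np)$. Put $q=(1-\epsilon)^{np}$. Then $R=\min(\tilde\theta^*,0)$ equals $-\epsilon$ with probability $q$ and is zero otherwise. The excess MSE is
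$$
E(E^*R)^2-2E(\tilde\theta R)\ge\epsilon^2q(q-2p),
$$
which is positive for small $\epsilon$ if $p<1/2$. □

## 5 Sampling Properties of Regression Estimators

### 5.1 Parametric Estimators

**Theorem 5.**

1. Let $y\sim N(\mathbf X\beta,\sigma^2I_n)$ with $\sigma$ unknown and $\beta\in C$, where $\mathbf X$ is a fixed $n\times d$ matrix of rank $d$ and $n\ge2d$. Use the norm $\|b\|^2=b'\mathbf X'\mathbf Xb$, and let $\tilde\beta$ be the least squares estimator. Let $Q$ be a random $n\times d$ matrix, independent of $y$ and distributed as $-Q$, with $Q'Q=I$ and $Q'\mathbf X=0$. Then
$$
\hat\beta=E_Q\,\Pi_C\big(\tilde\beta+(\mathbf X'\mathbf X)^{-1/2}Q'y\big)
\quad\text{satisfies}\quad
\|\hat\beta-\beta\|^2\preceq_2\|\tilde\beta-\beta\|^2 .
$$
2. Let $d$ be fixed, and let $\theta_n$ lie in closed convex sets $C_n\subset\mathbb R^d$. Suppose that $\gamma_n(\tilde\theta-\theta_n)\xrightarrow{d}N(0,\Sigma)$. Suppose also that the conditional law of $\gamma_n(\tilde\theta^*-\tilde\theta)$ converges in probability to $N(0,\Sigma)$ in the Wasserstein distance of order one. Let $\hat\theta=E^*\Pi_{C_n}(\tilde\theta^*)$, where the projection uses a positive definite consistent estimate of $\Sigma^{-1}$ from the original sample as weight matrix. Then
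$$
\gamma_n^2(\hat\theta-\theta_n)'\Sigma^{-1}(\hat\theta-\theta_n)
$$
is tight, and each of its subsequential limits $T$ satisfies $T\preceq_2\chi^2_d$. If $d=1$ and the $C_n$ are half-lines, then $T\preceq_1\chi_1^2$.

**Remark 4.** In part 1, $Q'y$ depends only on the least squares residuals, so the method is a residual bootstrap based on rotations. The loss is the sum of squared errors of the fitted means. Part 2 does not require the form (1) or independent observations. It applies to time series whenever the block bootstrap is consistent in the stated sense. □

### 5.2 Nonparametric and Semiparametric Estimators

Let $y_i=m(x_i)+u_i$, with fixed regressors and independent errors of mean zero and finite variance. Consider a linear smoother $\tilde m=\sum_iA_iy_i$, where $m$ and the weight functions $A_i$ lie in an $L^2$ space $H$. For a given bandwidth, the local linear and two-step semiparametric estimators of LTU have this form. Put $B=E\tilde m-m$ and $V=\sum_i\|A_i\|^2Eu_i^2$. Given residuals $\hat u_i$ and independent random signs $\varepsilon_i$, define

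$$
\hat m=E^*\Pi_C\Big(\sum_iA_i(y_i+\varepsilon_i\hat u_i)\Big).
$$

**Theorem 6.**

1. For every closed convex $C\subset H$,
$$
\big(E\|\hat m-m\|^2\big)^{1/2}\le\big(E\|\tilde m-m\|^2\big)^{1/2}+\operatorname{dist}(m-B,C)+\Big(\sum_i\|A_i\|^2E(\hat u_i-u_i)^2\Big)^{1/2}.
$$
2. Let $C$ be the set of nondecreasing functions in $L^2[0,1]$, and let $m\in C$ be twice continuously differentiable on $[0,1]$. Suppose that the error variances are bounded away from zero, $V>0$, and $\max_iE(\hat u_i-u_i)^2\to0$. Suppose also that $B=h^2\{c\,m''+o(1)\}$ in $H$, with $c>0$ and $h\to0$, and that $B=0$ if $m''\equiv0$. Then
$$
\limsup_{n\to\infty}\frac{E\|\hat m-m\|^2}{E\|\tilde m-m\|^2}\le1 .
$$

**Remark 5.** The condition on $B$ is the usual bias expansion of the local linear estimator. Part 2 needs no undersmoothing. It allows flat stretches of $m$, on which the constraint continues to bind in large samples. □

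## 6 Comparison with the Hard Constraint

For one inequality and $\tau=1$, LTU find numerically that bagging has a smaller MSE than the hard constraint when $b>0.392$. If $\tau$ may be chosen, the comparison has a simple answer for any finite system of linear inequalities. Write $\mathrm{MSE}_\tau(\theta)=E\|M_\tau(Z)\|^2$, with $K=C-\theta$.

**Theorem 7.** Let $C\subset\mathbb R^d$ be a polyhedron.

1. Let $\Theta\subset C$ be compact, and suppose that $C-\theta$ is not a cone with vertex zero for any $\theta\in\Theta$. Then there is $\tau_0>0$ such that $\mathrm{MSE}_\tau(\theta)<\mathrm{MSE}_0(\theta)$ for all $\theta\in\Theta$ and $0<\tau\le\tau_0$.
2. If $C-\theta$ is a cone with vertex zero, then $\mathrm{MSE}_\tau(\theta)\ge\mathrm{MSE}_0(\theta)$ for all $\tau$.

**Remark 6.** If $C$ is bounded and is not a single point, one can take $\Theta=C$. Light bagging then strictly improves on the hard constraint at every parameter value. The threshold $\tau_0$ depends on $C$, $\Theta$ and $\Sigma$. □

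## 7 Conclusions

Bagging a correct convex constraint on a sample mean cannot raise the MSE above that of the unconstrained estimator if no observation counts more than twice. For normal data and a norm matched to the covariance, the same rule gives dominance under every increasing convex function of the squared error. These results support using half-samples together with their complements, and projecting in the efficient metric.

Three questions remain open. Theorem 1 orders squared errors, and we do not know whether the unsquared norms are ordered in the same way when $d>1$. The examples in which Efron's bootstrap does harm are high dimensional, and it may be harmless for a single sign restriction. Finally, with several constraints our results concern aggregate loss, and they give no comparison for the forecast at one given value of the regressors.

# Appendix

## A Proof of Main Theorems

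We write $\operatorname{Var}^*Y=E^*\|Y-E^*Y\|^2$. The standard normal density, distribution function, survival function and hazard rate are $\varphi$, $\Phi$, $\bar\Phi$ and $\eta=\varphi/\bar\Phi$.

**Proof of Theorem 1.** Rescale so that $\kappa=1/2$. Then $G$ is gamma with shape $a=\operatorname{tr}\Sigma$ and scale one. In this proof put $\xi_i=(X_i-\theta)/\sqrt n\sim N(0,\Sigma/n)$ and $K=\sqrt n(C-\theta)$. Let
$$
S=\sum_i\xi_i,\qquad S^*=\sum_iW_i\xi_i,\qquad R=S^*-\Pi_KS^*,\qquad M=S-E^*R,\qquad v=\operatorname{Var}^*R .
$$
Thus $T=\|M\|^2$. Define
$$
\Psi_i=S-E^*[(2-W_i)R],\qquad i=1,\dots,n. \tag{7}
$$
These functions of $(\xi_1,\dots,\xi_n)$ are Lipschitz and have three properties.

(i) Since $0\in K$, Lemma 1(a) gives $\langle S^*,R\rangle\ge\|R\|^2$. Hence
$$
\sum_i\langle\xi_i,\Psi_i\rangle=\|S\|^2-2\langle S,E^*R\rangle+E^*\langle S^*,R\rangle\ge T+v .
$$

(ii) Fix all variables except $\xi_i$. By Lemma 1(b) and $0\le W_i\le2$, the map $\xi_i\mapsto E^*[(2-W_i)R]$ is the gradient of a convex function. Its Jacobian is symmetric and positive semidefinite almost everywhere. So the Jacobian $\partial_i\Psi_i$ of $\Psi_i$ in $\xi_i$ satisfies $\operatorname{tr}(\Sigma\,\partial_i\Psi_i)\le a$.

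(iii) We have $\Psi_i=M+D_i$ with $D_i=E^*[(W_i-1)(R-E^*R)]$. Now $\sum_iD_i=0$ because $\sum_iW_i=n$, and $\|D_i\|^2\le v$ because $|W_i-1|\le1$. Therefore $n^{-1}\sum_i\|\Psi_i\|^2\le T+v$.

In addition, $M=E^*\Pi_KS^*$ is 1-Lipschitz in each $\xi_i$, because $W_i\ge0$ and $EW_i=1$. Thus $\|\nabla_iT\|\le2\sqrt T$.

Let $w$ be a bounded $C^1$ function on $[0,\infty)$ with $0\le w'\le w$. The field $w(T)\Psi_i$ is locally Lipschitz with polynomially bounded derivatives, so Gaussian integration by parts applies. Using (i), (ii) and (iii) in turn,
$$
\begin{aligned}
E[(T+v)w(T)]
&\le\frac1n\sum_iE\big[w(T)\operatorname{tr}(\Sigma\,\partial_i\Psi_i)+w'(T)\langle\nabla_iT,\Sigma\Psi_i\rangle\big]\\
&\le E\big[a\,w(T)+w'(T)\sqrt{T(T+v)}\big]\\
&\le E\big[a\,w(T)+w'(T)(T+v/2)\big].
\end{aligned}
$$
Since $w'\le w$, the terms in $v$ can be dropped. With $\mathcal Aw(x)=(x-a)w(x)-xw'(x)$, we obtain
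$$
E\,\mathcal Aw(T)\le0 . \tag{8}
$$

(1) For each $t>0$, Lemma 2(b) provides such a $w$ with $\mathcal Aw(x)=(x-t)_+-E(G-t)_+$. Then (8) says that $T\preceq_2G$. If $\Sigma=\sigma^2I$, then $n\|\tilde\theta-\theta\|^2$ has the law of $G$.

(2) Suppose first that $P(T=t)=0$, and take $w(x)=w_0(\min(x,t))$ with $w_0$ from Lemma 2(a). This function is Lipschitz and is $C^1$ away from $t$, so the derivation of (8) still applies. It gives
$$
(t-a)\,w_0(t)\,P(T>t)\le P(T<t)\le1 ,
$$
which is the stated bound. The remaining values of $t$ follow by right continuity. The asymptotic form follows from $P(G>t)\sim2\kappa f(t)$.

(3) Apply part 1 with $n=2$, $\xi_{1,2}=(Z\pm Z^*)/2$ and $W_{1,2}=1\pm\varepsilon\sqrt\tau$, where $\varepsilon$ is a random sign. Then
$$
M=\tfrac12\{\Pi_K(Z+\sqrt\tau Z^*)+\Pi_K(Z-\sqrt\tau Z^*)\},\qquad E(M\mid Z)=M_\tau(Z).
$$
The function $y\mapsto(\|y\|^2-t)_+$ is convex, so Jensen's inequality finishes the proof. □

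**Proof of Theorem 2.** We use the cones $K=\{(u,s)\in\mathbb R^N\times\mathbb R:s\ge\epsilon\|u\|\}$. For $(u,s)\notin K$ with $u\ne0$,
$$
\Pi_K(u,s)=\frac{(\|u\|+\epsilon s)_+}{1+\epsilon^2}\Big(\frac u{\|u\|},\,\epsilon\Big). \tag{9}
$$

(1) Put $x=1/(1+\epsilon^2)$, so that $\Pi_K(u,0)=(xu,x\epsilon\|u\|)$. Given the weights, $\sqrt n\,\tilde\theta^*=(u^*,s^*)$ is $N(0,I/p)$. Replacing $s^*$ by zero, and then $\|u^*\|$ by $\sqrt{N/p}$, changes $\sqrt n\,\hat\theta$ by $O(1)$ in $L^2$ as $N\to\infty$. Hence
$$
E\|\hat\theta\|^2/E\|\tilde\theta\|^2\to x^2+x(1-x)/p .
$$
At $x=1/\{2(1-p)\}<1$ the limit is $1/\{4p(1-p)\}>1$.

(2) Take $\epsilon=N^{-1/8}$ and $X_j=(u_j,s_j)$, with independent $u_j\sim N(0,I_N)$ and $s_j\sim N(0,N^{1/2})$. Put $a_j=\|u_j\|+\epsilon s_j$ and $e_j=u_j/\|u_j\|$. With probability tending to one, $X_j\notin K$ and $a_j>0$ for $j=1,2$. On that event (9) gives
$$
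T=\frac{(1+2\epsilon^2)(a_1^2+a_2^2)-\epsilon^2(a_1-a_2)^2+2a_1a_2\langle e_1,e_2\rangle}{2(1+\epsilon^2)^2}.
$$
Now $\|u_j\|=\sqrt N+O_p(1)$, $\langle e_1,e_2\rangle=O_p(N^{-1/2})$ and $\epsilon^4=N^{-1/2}$. Hence
$$
T=N+N^{3/8}(s_1+s_2)+O_p(N^{1/2}),
$$
and $N^{-5/8}(T-N)$ has a centered normal limit with variance two. By Fatou's lemma, $E(T-N)_+\ge cN^{5/8}$ for some $c>0$ and all large $N$. On the other hand, $2\|\tilde\theta\|^2$ is distributed as $\chi_N^2+N^{1/2}\chi_1^2$, so $E(2\|\tilde\theta\|^2-N)_+=O(N^{1/2})$.

(3) Take $N=1$ and $\epsilon\le1$. The second coordinate of $\Pi_K(u,s)$ is at least $\epsilon(|u|+\epsilon s)/(1+\epsilon^2)$. This follows from (9) outside $K$, and from $s\ge\epsilon|u|$ inside $K$. Since $E|z_1+Z_1^*|\ge\sqrt{2/\pi}>3/4$, we get $\|M_1(z)\|>\epsilon/4$ whenever $z_2\ge-1/(4\epsilon)$. With $t=\epsilon^2/16$ and $\epsilon\to0$,
$$
\int_0^tP(\|M_1(Z)\|^2\le x)\,dx\le t\,\Phi\big(-1/(4\epsilon)\big)=o(t^2).
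$$
The corresponding integral for $\|Z\|^2$ is asymptotic to $t^2/4$. □

**Proof of Theorem 3.** (1) Take $\theta=0$, and put $Y_1=\sum_iW_i\xi_i$ and $Y_2=\sum_i(2-W_i)\xi_i$. Then
$$
\tilde\theta=\tfrac12(Y_1+Y_2),\qquad \hat\theta=\tfrac12E^*(\Pi_CY_1+\Pi_CY_2).
$$
By Jensen's inequality it suffices to fix $W$ and show that
$$
E\psi(|\Pi_CY_1+\Pi_CY_2|)\le E\psi(|Y_1+Y_2|)
$$
for nondecreasing convex $\psi$. Given $W$, the $Y_j$ are independent and symmetric. Condition on their absolute values, say $k$ and $k+\delta$ with $\delta\ge0$. Summed over the four sign patterns, the right side gives $2\psi(2k+\delta)+2\psi(\delta)$.

Put $k_\pm=|\Pi_C(\pm k)|\in[0,k]$. Because $\Pi_C$ is nondecreasing, 1-Lipschitz and zero at zero, the corresponding sum on the left is at most
$$
\psi(2k_++\delta)+\psi(2k_-+\delta)+2\psi(|k_+-k_-|+\delta).
$$
This is convex in $(k_+,k_-)$, so it is largest at a corner of $[0,k]^2$. At $(0,0)$ and $(k,k)$ the required bound is immediate. At the other two corners it follows from $2\psi(k+\delta)\le\psi(2k+\delta)+\psi(\delta)$.

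(2) Let $g(y)=y\Phi(y)+\varphi(y)$. Then $g'=\Phi$, $g(y)-g(-y)=y$, and
$$
M_\tau(z)=\sqrt\tau\,g\big((z+b)/\sqrt\tau\big)-b .
$$
For $x>0$ define $y(x)$ by $\sqrt\tau\,g(y(x))=x$, and put
$$
s(x)=x-\sqrt\tau\,y(x)=\sqrt\tau\,g(-y(x)).
$$
The function $s$ is positive and decreasing, and $1-s'(x)=1/\Phi(y(x))$.

Let $\tau\le1$ and $b>0$. For $t\ge0$ we have $P(M_\tau(Z)>t)=\bar\Phi(t-s(b+t))$. With $s$ and $y$ evaluated at $b+t$,
$$
\frac d{dt}\log\frac{P(M_\tau(Z)>t)}{\bar\Phi(t)}=\eta(t)-\frac{\eta(t-s)}{\Phi(y)} .
$$
Since $(\log\eta)'(t)=\eta(t)-t$ and $0<\eta'<1$ (Sampford, 1953), $\log\eta$ is concave. Hence
$$
\frac{\eta(t-s)}{\eta(t)}\ge\frac{\eta(-s)}{\eta(0)}=\frac{e^{-s^2/2}}{2\Phi(s)}\ge\Phi(y).
$$
The last step uses $0<s\le g(-y)$ and Lemma 3 at $z=-y$. The derivative is therefore nonpositive, and comparison with $t=0$ gives
$$
P(M_\tau(Z)>t)\le2\bar\Phi(t)\,\Phi(s(b)).
$$
The event $M_\tau(Z)<-t$ is impossible if $t\ge b$. If $t<b$, log-concavity of $\bar\Phi$ gives
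$$
P(M_\tau(Z)<-t)=\bar\Phi(t+s(b-t))\le\bar\Phi(t+s(b))\le2\bar\Phi(t)\,\bar\Phi(s(b)).
$$
Adding the two bounds yields $P(|M_\tau(Z)|>t)\le2\bar\Phi(t)$. The case $b=0$ follows by letting $b\downarrow0$.

Finally, let $\tau>1$, $b=0$ and $t=\sqrt\tau\,g(-y)$ with $y\to\infty$. Since $g(-y)\sim\varphi(y)/y^2$, we have $P(|M_\tau(Z)|\le t)=\bar\Phi(\sqrt\tau\,y)=o(t)$. In contrast, $P(|Z|\le t)\sim2\varphi(0)t$. □

**Proof of Theorem 4.** (1) Suppose first that $\theta-B\in C$. Let $S=\sum_i\xi_i$, $S^*=\sum_iW_i\xi_i$ and $R=\tilde\theta^*-\Pi_C\tilde\theta^*$. Lemma 1(a) with $c=\theta-B$ gives $\|R\|^2\le\langle2B+S^*,R\rangle$. Since $\hat\theta=\tilde\theta-E^*R$,
$$
\begin{aligned}
\|\hat\theta-\theta\|^2-\|\tilde\theta-\theta\|^2
&=E^*\|R\|^2-\operatorname{Var}^*R-2\langle B+S,E^*R\rangle\\
&\le E^*\sum_i(W_i-2)\langle\xi_i,R\rangle-\operatorname{Var}^*R .
\end{aligned} \tag{10}
$$
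Let $R^{(i)}$ be $R$ with $\xi_i$ replaced by zero. Lemma 1(b) and $W_i\ge0$ give $\langle\xi_i,R-R^{(i)}\rangle\ge0$. Given $W$, the variable $R^{(i)}$ is independent of $\xi_i$. Therefore $E(\langle\xi_i,R\rangle\mid W)\ge0$.

It follows that the expectation of the right side of (10) can only increase when the coefficient $W_i-2$ is replaced by $U_i-2$, where $U_i=\max(W_i,\lambda)$. Put $L=\sum_i(U_i-2)\xi_i$. By (5), $E^*L=0$. Hence
$$
E^*\langle L,R\rangle-\operatorname{Var}^*R=E^*\big[\langle L,R-E^*R\rangle-\|R-E^*R\|^2\big]\le\tfrac14E^*\|L\|^2 .
$$
The $\xi_i$ are uncorrelated, so $\frac14E\|L\|^2=\frac14\operatorname{Var}(U_1)V=(\Lambda-1)V$. As $E\|\tilde\theta-\theta\|^2=\|B\|^2+V$, this proves (6) when $\theta-B\in C$.

In general, let $c=\Pi_C(\theta-B)$, $\delta=\operatorname{dist}(\theta-B,C)$ and $\theta'=(c+\mu)/2$. Then $\|\theta'-\theta\|=\delta/2$. The bias $B'=\mu-\theta'$ satisfies $\theta'-B'=c\in C$ and $\|B'\|\le\|B\|+\delta/2$. Apply the first case to $\theta'$ and use the triangle inequality.

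(2) Let $\omega$ be the fixed vector. If $\max_i\omega_i\le2$, then $\Lambda=1$, which is attained by $C=\mathbb R^d$. Otherwise put $\rho(x)=\frac12(x-\lambda)_+$, so that $E\rho(W_i)=1-\lambda/2$. Define positive numbers $\ell$ and $t$ by
$$
\ell^2=\sum_i\rho(\omega_i)^2,\qquad t^2=\lambda\sum_i\rho(\omega_i)+\ell^2 .
$$
Let $D\subset\mathbb R^N$ be the Minkowski sum of the cube $[-\lambda,\lambda]^N$ and the centered ball of radius $\ell$. Take the closed convex cone
$$
C=\{s\,(z,t):z\in D,\ s\ge0\}\subset\mathbb R^{N+1}.
$$
Let $X_i=(Y_i,0)$, where the $Y_i$ are uniform on the $2N$ signed coordinate vectors. Then $\theta=0$ and $E\|n\tilde\theta\|^2=n$.

With probability tending to one as $N\to\infty$, the $Y_i$ use distinct coordinates. On this event put
$$
r=\sum_i\rho(W_i)Y_i,\qquad z_0=\sum_i\{W_i-\rho(W_i)\}Y_i=\sum_i\min(W_i,\lambda)Y_i+r .
$$
Then $\|r\|=\ell$ and $z_0\in D$, and
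$$
\max_{z\in D}\langle z,r\rangle=\lambda\sum_i\rho(W_i)+\ell^2=t^2=\langle z_0,r\rangle .
$$
So $(r,-t)$ has nonpositive inner product with every element of $C$, and it is orthogonal to $(z_0,t)\in C$. These two vectors add up to $n\tilde\theta^*$. Hence $\Pi_C(n\tilde\theta^*)=(z_0,t)$. Averaging over the weights gives $n\hat\theta=(\frac\lambda2\sum_iY_i,\,t)$, and
$$
\|n\hat\theta\|^2=\frac{n\lambda^2}4+t^2=\sum_i\Big(\frac\lambda2+\rho(\omega_i)\Big)^2=n\Lambda .
$$
Letting $N\to\infty$ shows that $\mathcal R_n\ge\Lambda$. Part 1 gives the reverse inequality.

(3) Let $F_n$ be the empirical distribution of the weights. Let $d_2$ be the Wasserstein distance of order two, that is, the $L^2$ distance between quantile functions. The quantile functions of $F_n$ converge in measure and their expected squared norms converge. Therefore $\Delta_n^2=E\,d_2(F_n,F)^2\to0$.

Let $\omega_i=EW_{(i)}$ be the expected order statistics, with empirical distribution $F_\omega$. The bias-variance decomposition of the quantile function of $F_n$ gives
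$$
d_2(F_\omega,F)^2+n^{-1}E\sum_i(W_{(i)}-\omega_i)^2=\Delta_n^2 .
$$
Form $W'$ by replacing $W_{(i)}$ with $\omega_i$, breaking ties at random. By exchangeability, $W'$ is a uniform permutation of $\omega$. Use the example of part 2 for $W'$. On the event of distinct coordinates, the estimators based on $W$ and $W'$ differ by at most $E\|W-W'\|/n\le\Delta_n/\sqrt n$. Hence
$$
\sqrt{\mathcal R_n}\ge\sqrt{\Lambda(F_\omega)}-\Delta_n .
$$
This is also true if $\max_i\omega_i\le2$, since $\mathcal R_n\ge1$. The law of $W_1$ converges to $F$ in $d_2$ as well, so part 1 and Lemma 4 give the matching upper bound.

(4) Subagging with $p<1/2$ has $\lambda=1/(1-p)$ and $4\Lambda=1/p+1/(1-p)$. With $p\ge1/2$ it has $\Lambda=1$. Part 2 applies in both cases.

Bootstrap weights satisfy the conditions of part 3 with $F$ the Poisson(1) law, since any two of them are asymptotically independent Poisson variables and $EW_1^2=2-1/n$. For this law and $1\le\lambda\le2$, the first equation in (5) reads $2\lambda/e+1-1/e=2$. So $\lambda=(e+1)/2$ and
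$$
4\Lambda=2\lambda^2/e+2-1/e=3+\sinh1 .
$$
A Bernoulli variable is smaller in convex order than a Poisson variable with the same mean, and this order is preserved by independent sums. Thus Binomial$(n,1/n)$ is smaller than Poisson(1), and Lemma 4 gives the bound for every $n$. □

**Proof of Theorem 5.** (1) Given $Q$, the vectors $(\mathbf X'\mathbf X)^{1/2}\tilde\beta$ and $Q'y$ are independent and normal with covariance $\sigma^2I$, and $EQ'y=0$. Their sum and difference are therefore i.i.d. $N((\mathbf X'\mathbf X)^{1/2}\beta,\,2\sigma^2I)$. Apply (4) to these two observations, with $p=1/2$ and the constraint $(\mathbf X'\mathbf X)^{1/2}C$. This proves the claim for the average of the estimates from $Q$ and $-Q$. Jensen's inequality then allows averaging over $Q$.

(2) Change coordinates so that $\Sigma=I$. Put $K_n=\gamma_n(C_n-\theta_n)$ and $Z_n=\gamma_n(\tilde\theta-\theta_n)$. Let $q$ and $q_\Omega$ be the projections of a point $z$ onto $K_n$ under the weight matrices $I$ and $\Omega$. Their variational inequalities give
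$$
\|q-q_\Omega\|^2\le\langle(I-\Omega)(z-q_\Omega),\,q-q_\Omega\rangle .
$$
Since $0\in K_n$, it follows that $\|q-q_\Omega\|\le2\|I-\Omega\|\,\|z\|$ for $\Omega$ near $I$. So estimating the weight matrix changes $\gamma_n\hat\theta$ by $o_p(1)$.

Projections are 1-Lipschitz, so the Wasserstein condition gives
$$
\gamma_n(\hat\theta-\theta_n)=M^{(n)}(Z_n)+o_p(1),
$$
where $M^{(n)}$ is (2) with $K=K_n$ and $\tau=1$. The maps $M^{(n)}$ are 1-Lipschitz with $\|M^{(n)}(0)\|\le\sqrt d$, which gives tightness. Every subsequence has a further subsequence along which they converge locally uniformly to some $M$. Along it the limit is $T=\|M(Z)\|^2$. The inequalities of Theorem 1(3), and of Theorem 3(2) for half-lines, hold for each $M^{(n)}(Z)$. They pass to $M(Z)$ by Fatou's lemma. □

**Proof of Theorem 6.** (1) If $\hat u_i=u_i$, we are in model (1) with $\xi_i=A_iu_i$, $W_i=1+\varepsilon_i$ and $\Lambda=1$, so (6) applies. Using $\hat u_i$ instead changes $\hat m$ by at most $E^*\|\sum_i\varepsilon_iA_i(\hat u_i-u_i)\|$. The second moment of this quantity is at most $\sum_i\|A_i\|^2E(\hat u_i-u_i)^2$.

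(2) The last term in part 1 is $o(\sqrt V)$. It remains to show that $\operatorname{dist}(m-B,C)=o(h^2)$ when $m''\not\equiv0$, because $\|B\|$ is then of exact order $h^2$.

The function $m''$ vanishes on every nondegenerate closed interval on which $m$ is constant. Hence $m''=\psi\circ m$ for a bounded Borel function $\psi$. Lipschitz functions are dense in $L^2$ of the image of Lebesgue measure under $m$. So for $\delta>0$ there is a Lipschitz $\psi_0$ with $\|m''-\psi_0\circ m\|\le\delta$. For small $h$, the function $m-ch^2\psi_0\circ m$ is nondecreasing. Therefore $\operatorname{dist}(m-B,C)\le ch^2\delta+o(h^2)$, and $\delta$ is arbitrary. □

**Proof of Theorem 7.** The map $\Pi_C$ is piecewise affine, and its Jacobian $J(y)$ is almost everywhere an orthogonal projection matrix. Put $v_\tau(y)=\tau^{-1}\operatorname{Var}^*\Pi_C(y+\sqrt\tau Z^*)$. Since $Z+\sqrt\tau Z^*$ has the law of $\sqrt{1+\tau}\,Z$, Lemma 1(c) gives
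$$
\mathrm{MSE}_\tau(\theta)\le(1+\tau)\,\mathrm{MSE}_0(\theta)-\tau Ev_\tau(\theta+Z), \tag{11}
$$
with equality if $K$ is a cone. Integration by parts gives
$$
E\operatorname{tr}\{\Sigma J(\theta+Z)\}=E\langle Z,\Pi_KZ\rangle=\mathrm{MSE}_0(\theta)+\Gamma(\theta), \tag{12}
$$
where $\Gamma(\theta)=E\langle Z-\Pi_KZ,\Pi_KZ\rangle$. The integrand of $\Gamma$ is nonnegative and continuous, and $\Gamma$ is continuous in $\theta$.

(1) Suppose that $\Gamma(\theta)=0$, so that the integrand vanishes everywhere. Take $k\in K$ and $z=2k$. Lemma 1(a) gives $\langle z-\Pi_Kz,k\rangle\le0$. Hence $\|z-\Pi_Kz\|^2=\langle z-\Pi_Kz,2k\rangle\le0$. Thus $2K\subset K$, and $K$ is a cone. We conclude that $\min_\Theta\Gamma>0$.

As $\tau\to0$, $v_\tau\to\operatorname{tr}(J\Sigma J)=\operatorname{tr}(\Sigma J)$ almost everywhere, and $0\le v_\tau\le\operatorname{tr}\Sigma$. The densities of $\theta+Z$ for $\theta\in\Theta$ have an integrable envelope, so the expectations converge uniformly on $\Theta$. By (11) and (12),
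$$
\mathrm{MSE}_\tau(\theta)-\mathrm{MSE}_0(\theta)\le-\tau\{\Gamma(\theta)-o(1)\}
$$
uniformly on $\Theta$.

(2) For a cone, $\Gamma(\theta)=0$ and $J(\theta+sz)=J(\theta+z)$ for $s>0$. The Gaussian Poincaré inequality and (12) give
$$
Ev_\tau(\theta+Z)\le E\operatorname{tr}\{\Sigma J(\theta+\sqrt{1+\tau}\,Z)\}=\mathrm{MSE}_0(\theta).
$$
Equality in (11) now proves the claim. □

## B Lemmas

**Lemma 1.** Let $r(y)=y-\Pi_Cy$.

(a) For $c\in C$, $\langle r(y),c-\Pi_Cy\rangle\le0$. Equivalently, $\|r(y)\|^2\le\langle y-c,r(y)\rangle$.

(b) The maps $\Pi_C$ and $r$ are 1-Lipschitz, and $r$ is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,C)^2$. In particular, $\langle y-y',r(y)-r(y')\rangle\ge0$.

(c) For $s\ge1$, $\|\Pi_C(sy)\|\le s\|\Pi_Cy\|$.

**Proof of Lemma 1.** Parts (a) and (b) are standard (Bauschke and Combettes, 2017). Part (c) is also known, and we include the argument. Put $q=\Pi_Cy$ and $q'=\Pi_C(sy)$. Adding $s\langle y-q,q'-q\rangle\le0$ and $\langle sy-q',q-q'\rangle\le0$ gives $\langle q'-sq,q'-q\rangle\le0$. By the Cauchy-Schwarz inequality, $(\|q'\|-s\|q\|)(\|q'\|-\|q\|)\le0$. □

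**Lemma 2.** Let $G$ have density $f(x)\propto x^{a-1}e^{-x}$ with $a>0$, and let $\mathcal Aw=(x-a)w-xw'$.

(a) The function $w_0(x)=P(G\le x)/\{xf(x)\}$ extends smoothly to $[0,\infty)$. It satisfies $0\le w_0'\le w_0$ and $\mathcal Aw_0=-1$.

(b) For each $t>0$ there is a $C^1$ function $w$ on $[0,\infty)$ with $0\le w'\le w\le1$ and $\mathcal Aw(x)=(x-t)_+-E(G-t)_+$.

**Proof of Lemma 2.** Put $w_1(x)=P(G>x)/\{xf(x)\}$. Since $\mathcal Aw=-(xfw)'/f$, we have $\mathcal Aw_0=-1$ and $\mathcal Aw_1=1$. A change of variables gives
$$
w_0(x)=\int_0^1s^{a-1}e^{x(1-s)}ds,\qquad w_1(x)=\int_1^\infty s^{a-1}e^{-x(s-1)}ds .
$$
This proves (a), and shows that $w_1$ is positive, decreasing and convex.

For (b), let $c_+=E(G-t)_+$ and $c_-=E(t-G)_+=c_++t-a$. Set $w=c_+w_0$ on $[0,t]$ and $w=1-c_-w_1$ on $[t,\infty)$. The two definitions agree at $t$, because
$$
c_+P(G\le t)+c_-P(G>t)=E[(G-a)1_{\{G>t\}}]=tf(t).
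$$
On each piece, $\mathcal Aw=(x-t)_+-c_+$. This function is continuous, so $w'$ is continuous at $t$. On $[0,t]$ we have $0\le w'\le w$ by (a). On $[t,\infty)$, $w$ is increasing, concave and at most one, so $0\le w'(x)\le w'(t)\le w(t)\le w(x)\le1$. □

**Lemma 3.** Let $g(z)=z\Phi(z)+\varphi(z)$. Then $2\Phi(g(z))\,e^{g(z)^2/2}\,\bar\Phi(z)\le1$ for all real $z$.

**Proof of Lemma 3.** The logarithm of the left side tends to zero as $z\to-\infty$. Since $\eta(z)=\Phi(z)\{\eta(z)+\eta(-z)\}$, its derivative is
$$
\Phi(z)\big[\{g(z)-\eta(z)\}+\{\eta(-g(z))-\eta(-z)\}\big].
$$
Now $g(z)=z+\bar\Phi(z)\{\eta(z)-z\}$ and $\eta(z)>z$, so $z\le g(z)\le\eta(z)$. As $\eta$ is increasing, both terms in braces are nonpositive. □

**Lemma 4.** Let $W\ge0$ have mean one and finite variance. Then (5) has a unique solution $\lambda$, and $\Lambda\ge1$, with equality if and only if $W\le2$ almost surely. Moreover, $\Lambda$ is nondecreasing in convex order and continuous in $d_2$.

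**Proof of Lemma 4.** The function $x\mapsto E\max(W,x)$ is continuous, convex and nondecreasing. It equals one at zero and is at least two at two, which gives existence and uniqueness. The identity $\Lambda=1+\frac14\operatorname{Var}\max(W,\lambda)$ gives the second assertion. Finally,
$$
4\Lambda=\max_{0\le x\le2}\{E(W-x)_+^2+4x-x^2\}.
$$
Indeed, the expression in braces has derivative $2\{2-E\max(W,x)\}$, and at $x=\lambda$ it equals $E\max(W,\lambda)^2$. It is nondecreasing in convex order and, uniformly in $x$, continuous in $d_2$. □

## References

Astfalck, L., D. Sen, S. Patra, E. Cripps and D. Dunson, 2026, Posterior projection for inference in constrained spaces. arXiv:1812.05741.

Banerjee, M., C. Durot and B. Sen, 2019, Divide and conquer in nonstandard problems and the super-efficiency phenomenon. Annals of Statistics 47, 720-757.

Bauschke, H.H. and P.L. Combettes, 2017, Convex analysis and monotone operator theory in Hilbert spaces, 2nd edition. Springer.

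Breiman, L., 1996, Bagging predictors. Machine Learning 24, 123-140.

Bühlmann, P. and B. Yu, 2002, Analyzing bagging. Annals of Statistics 30, 927-961.

Buja, A. and W. Stuetzle, 2006, Observations on bagging. Statistica Sinica 16, 323-351.

Campbell, J.Y. and S.B. Thompson, 2008, Predicting excess stock returns out of sample: Can anything beat the historical average? Review of Financial Studies 21, 1509-1531.

Daly, F., C. Lefèvre and S. Utev, 2012, Stein's method and stochastic orderings. Advances in Applied Probability 44, 343-372.

Friedman, J.H. and P. Hall, 2007, On bagging and nonlinear estimation. Journal of Statistical Planning and Inference 137, 669-683.

Gordon, I. and P. Hall, 2009, Estimating a parameter when it is known that the parameter exceeds a given value. Australian and New Zealand Journal of Statistics 51, 449-460.

Hartigan, J.A., 2004, Uniform priors on convex sets improve risk. Statistics and Probability Letters 67, 285-288.

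Hillebrand, E., T.-H. Lee and M. Medeiros, 2009, Bagging constrained forecasts with application to forecasting equity premium. JSM Proceedings for Business and Economic Statistics.

Kelly, R.E., 1989, Stochastic reduction of loss in estimating normal means by isotonic regression. Annals of Statistics 17, 937-940.

Lee, T.-H., Y. Tu and A. Ullah, 2014, Nonparametric and semiparametric regressions subject to monotonicity constraints: Estimation and forecasting. Journal of Econometrics 182, 196-210.

Lin, L. and D.B. Dunson, 2014, Bayesian monotone regression using Gaussian process projection. Biometrika 101, 303-317.

Luk, H.M., 1994, Stein's method for the gamma distribution and related statistical applications. Ph.D. thesis, University of Southern California.

Sampford, M.R., 1953, Some inequalities on Mill's ratio and related functions. Annals of Mathematical Statistics 24, 130-132.

Shah, R.D. and R.J. Samworth, 2013, Variable selection with error control: Another look at stability selection. Journal of the Royal Statistical Society B 75, 55-80.

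Shaked, M. and J.G. Shanthikumar, 2007, Stochastic orders. Springer.

Stein, C., 1981, Estimation of the mean of a multivariate normal distribution. Annals of Statistics 9, 1135-1151.
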